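\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[authoryear,round]{natbib}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[hidelinks]{hyperref}
\tikzset{
  state/.style={circle,draw,thick,minimum size=6mm,inner sep=0pt,font=\small},
  goal/.style={state,double,double distance=1.2pt},
  arc/.style={-{Latex[length=2mm]},semithick}
}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\astar}{A$^*$}
\newcommand{\Open}{\ensuremath{\mathrm{OPEN}}}
\newcommand{\FIFO}{\ensuremath{\mathrm{FIFO}}}
\newcommand{\LIFO}{\ensuremath{\mathrm{LIFO}}}
\newcommand{\RAND}{\ensuremath{\mathrm{RANDOM}}}
\newcommand{\LowH}[1]{\ensuremath{[h,#1]}}
\newcommand{\HighH}[1]{\ensuremath{[-h,#1]}}

\title{Pairwise Incomparability of Standard A* Tie-Breaking Strategies\\ via Monotone Stars}
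\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For A* with goal preference, Fukunaga (2026) proved that nine standard
tie-breaking strategies are pairwise incomparable: on trees with positive
costs and a consistent heuristic, each can save arbitrarily many expansions
over any other, in expectation if randomization is involved. We give a simpler
proof, with the same exact counts and no case analysis over pairs of
strategies. When the $h$-values of the tied states are strictly decreasing,
constant, or strictly increasing in insertion order, each of the nine
strategies acts as plain FIFO, LIFO, or RANDOM. No two strategies act alike in
all three settings. Placing the goal behind the oldest tied state, and then
behind the newest, gives the two separations.
\end{abstract}

\section{Introduction}\label{sec:introduction}

The \astar{} algorithm \citep{hart1968} repeatedly expands an open state that
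minimizes $f=g+h$, the cost paid so far plus an estimate of the cost to go.
With a consistent heuristic, the choice among minimizers affects the expanded
set only on the final plateau, where $f$ equals the optimal solution cost
\citep{dechter1985}. The standard choices are three \emph{basic rules}, FIFO,
LIFO, and RANDOM, each used alone, after a preference for low $h$, or after a
preference for high $h$.

\citet[Theorem~1]{fukunaga2026} showed that none of these nine strategies
dominates another when eligible goals are selected first. For every integer
$M\geq1$ and every pair of distinct strategies, there are positive-cost trees
with consistent heuristics that favor each member of the pair. The counts are
$2$ and $M+2$ if both strategies are deterministic, and otherwise the expected
gap is at least $M/2$. That proof, the only earlier one we know, is elementary
but works pair by pair. It sorts the $36$ pairs into three cases by their
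heuristic criteria, splits two of the cases according to whether RANDOM
occurs, and chooses heuristic values and an insertion order for each.

We prove the same theorem by examining one strategy at a time. We keep
Fukunaga's star-shaped trees, but make $h$ a monotone function of insertion
time. A preference for low or high $h$ then either has no effect or is itself
FIFO or LIFO. The nine strategies thus reduce to the three basic rules, and a
single $3\times3$ table replaces the case analysis. The proof uses no earlier
result.

\section{Preliminaries}\label{sec:model}

We use the conventions of \citet{fukunaga2026}. All our instances are trees,
so duplicate detection and reopening play no role.

\subsection{Search model}

An instance is a finite directed tree with root $s$, edge costs $c$, a goal
$G\neq s$, a heuristic $h$ with $h(G)=0$, and a fixed order in which each
state generates its successors. The heuristic is \emph{consistent} if
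$h(v)\leq c(v,w)+h(w)$ on every edge $(v,w)$. Write $g(v)$ for the cost of the
path from $s$ to $v$, and $f=g+h$.

Initially $\Open=\{s\}$. The states of \Open{} with minimum $f$ are
\emph{eligible}. If the goal is eligible, \astar{} selects it and stops; this
is \emph{goal preference}. Otherwise a tie-breaking strategy picks an eligible
state, and \astar{} \emph{expands} it by removing it from \Open{} and
inserting its successors in order. The \emph{expansion count} $X$ is the
number of states expanded. It does not include the goal.

\subsection{Tie-breaking and comparisons}

Among a set of candidates, \FIFO{} picks the oldest, \LIFO{} picks the newest,
and \RAND{} picks uniformly at random, independently at each step. For a basic
rule $\tau$, the strategy $\tau$ applies this rule to all eligible states. The
strategies \LowH{\tau} and \HighH{\tau} apply it only to the eligible states
of smallest and of largest $h$, respectively. The nine strategies are
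\[
 \mathcal P=\bigl\{\tau,\ \LowH{\tau},\ \HighH{\tau}\;:\;
 \tau\in\{\FIFO,\LIFO,\RAND\}\bigr\}.
\]
The six with $\tau\neq\RAND$ are \emph{deterministic}. Expectations refer to
the random choices of a strategy on one fixed instance.

\section{Pairwise Incomparability}\label{sec:pairwise}

\subsection{A monotone construction}

Fix an integer $M\geq1$. For a \emph{slope} $d\in\{-1,0,1\}$ and an index
$j\in\{0,\ldots,M\}$, let $T(d,j)$ be the tree in which $s$ generates
$u_0,\ldots,u_M$ in this order, and the only other edge leads from $u_j$ to
$G$. Put
\[
 h(s)=2M+2,\qquad h(u_i)=M+1+di,\qquad h(G)=0,\qquad c(v,w)=h(v)-h(w).
\]
Figure~\ref{fig:stars} shows the three slopes. Each $T(d,j)$ is one of the
stars of \citet[Lemma~2]{fukunaga2026}, with $p=u_j$, $C=2M+2$, and $M$ dead
ends, so we stay within the instance class of the original theorem.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[x=1cm,y=0.45cm]
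  \foreach \slope/\offset in {-1/0,0/5,1/10} {
    \begin{scope}[xshift=\offset cm]
      \node[state] (s) at (1.5,8) {$s$};
      \foreach \idx in {0,1,2,3} {
        \pgfmathsetmacro{\hval}{4+(\slope)*\idx}
        \node[state] (u\idx) at (\idx,\hval) {$u_{\idx}$};
        \draw[arc] (s) -- (u\idx);
      }
      \node[goal] (G) at (0,0) {$G$};
      \draw[arc] (u0) -- (G);
      \node at (1.5,-1.4) {$d=\slope$};
    \end{scope}
  }
\end{tikzpicture}
\caption{The trees $T(d,0)$ for $M=3$. The height of a state is its $h$-value,
and the cost of an edge is the drop in height. In $T(d,M)$, the goal hangs
from $u_M$ instead.}
\label{fig:stars}
\end{figure}

\begin{lemma}[Basic rules on a star; after \citet{fukunaga2026}]\label{lem:star}
The tree $T(d,j)$ has positive costs, and its heuristic is consistent and
positive at non-goals. Every run expands $s$, then selects from
$u_0,\ldots,u_M$, all tied in $f$, until it expands $u_j$, and then stops.
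Moreover,
\begin{equation}\label{eq:counts}
 X_{\FIFO}=2+j,\qquad
 \mathbb E[X_{\RAND}]=2+M/2,\qquad
 X_{\LIFO}=2+M-j.
\end{equation}
\end{lemma}

\begin{proof}
We have $0<h(u_i)<h(s)$, so costs are positive. Consistency holds with
equality, and $f=h(s)$ at every state. Hence all open states are eligible, and
the run stops as soon as $u_j$ generates $G$. The count is $2$ plus the number
of states $u_i$ selected before $u_j$. This number is $j$ for \FIFO{}, is
$M-j$ for \LIFO{}, and is uniform on $\{0,\ldots,M\}$ for \RAND{}, which draws
the $u_i$ in uniformly random order.
\end{proof}

\subsection{Separating the nine strategies}

\begin{theorem}[Pairwise incomparability; \citealp{fukunaga2026}]\label{thm:pairwise}
For every integer $M\geq1$ and any two distinct strategies in $\mathcal P$,
there is a slope $d$ with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=0.25em]
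\item If both strategies are deterministic, their expansion counts are $2$ and
  $M+2$ on one of $T(d,0)$ and $T(d,M)$, and are $M+2$ and $2$ on the other.
\item Whether or not they are deterministic, each strategy expands at least
  $M/2$ fewer states than the other, in expectation, on one of these two trees.
\end{enumerate}
In every run, the count is settled before the goal is generated.
\end{theorem}

\begin{proof}
Consider a selection among the remaining states $u_i$. If $d=0$, they all have
the same $h$. If $d=1$, the oldest is the unique state of smallest $h$, and
the newest is the unique state of largest $h$. If $d=-1$, the reverse holds.
So on $T(d,j)$, for every $j$, each strategy acts as a basic rule:
\begin{equation}\label{eq:table}
\begin{array}{@{}cccc@{}}
\toprule
\text{strategy} & d=-1 & d=0 & d=1\\
\midrule
\tau            & \tau  & \tau & \tau\\
\LowH{\tau}     & \LIFO & \tau & \FIFO\\
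\HighH{\tau}    & \FIFO & \tau & \LIFO\\
\bottomrule
\end{array}
\end{equation}
The three entries of a strategy identify it: the middle entry gives $\tau$,
and the outer two give the row. Our two strategies therefore act as different
basic rules for some slope $d$.

By~\eqref{eq:counts}, the expected counts of \FIFO{}, \RAND{}, and \LIFO{} are
$2$, $2+M/2$, and $M+2$ on $T(d,0)$, and are the same numbers in reverse order
on $T(d,M)$. This proves~(ii). It also proves~(i), since a deterministic
strategy never acts as \RAND{}. Finally, the count is settled when $u_j$ is
selected, which precedes the generation of $G$.
\end{proof}

\paragraph{Expanded sets.}
In part~(i), one strategy expands $\{s,u_j\}$ and the other expands all $M+2$
non-goals. Thus the separation also holds for inclusion of expanded sets, as
in the original proof. The two trees have the same heuristic and the same
ordered, weighted edges out of $s$. They differ only in the edge into the goal.

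\paragraph{Sharpness on these trees.}
The gap $M/2$ cannot be raised for pairs containing \RAND{}, whose mean is the
midpoint of the range $[2,M+2]$ of possible counts. Nor can any slope be
dropped. By~\eqref{eq:table}, \FIFO{} and \LowH{\FIFO} differ only at $d=-1$;
\LowH{\FIFO} and \LowH{\LIFO} differ only at $d=0$; and \FIFO{} and
\HighH{\FIFO} differ only at $d=1$.

\section{Related Work}\label{sec:related-work}

\paragraph{The original proof.}
The theorem, the star with all $f$-values equal, and the uniform-rank
calculation for \RAND{} are due to \citet{fukunaga2026}. The column $d=0$
of~\eqref{eq:table} is the case of that proof in which both strategies have
the same heuristic criterion. In its other cases, the goal predecessor is
given a uniquely low or uniquely high $h$-value, and, where needed, an
insertion position chosen for the pair at hand. Our contribution is to order
\emph{all} the tied states monotonically. The behavior of each strategy then
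has a description that depends neither on its opponent nor on the location of
the goal.

\paragraph{Insertion order and heuristic values.}
\citet{asai2016,asai2017} study these strategies experimentally. They observe
that LIFO explores a plateau depth-first and can resemble low-$h$
tie-breaking. Table~\eqref{eq:table} can be viewed as an exact form of this
resemblance, obtained by designing the heuristic, together with its mirror
image.

\paragraph{Optimal expansion.}
Attaching a goal to a state that one algorithm postpones is a familiar
adversary argument; compare the optimality analysis of \citet{dechter1985}.
\citet{correa2018} prove that common tie-breaking strategies do not always
minimize expansions, and give a strategy based on cost adaptation that does.
Their benchmark is the best possible tie-breaking, while
Theorem~\ref{thm:pairwise} compares two fixed strategies.

\section{Discussion and Conclusions}\label{sec:conclusion}

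The incomparability of the nine strategies follows from two facts. On monotone
stars each strategy acts as FIFO, LIFO, or RANDOM, in a pattern that
identifies it. Moving the goal from the oldest tied state to the newest
reverses the ranking of these three rules. Together they give the full
theorem, including its exact deterministic counts and its expected gaps.

Like the original argument, ours uses goal preference and non-unit edge costs.
It does not address the separate results of \citet{fukunaga2026} on unit-cost
grids, locally perfect heuristics, and heuristic scaling.

\end{document}
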